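# Concentration of CCor for Gaussian expression data with an arbitrary correlation matrix

Claude

*Autonomous unpublished manuscript*

**Summary**

The correlation of correlations, *CCor*, scores two genes by how similarly they correlate with all other genes. Hu and Zhao (2016) proved a concentration inequality for a Gaussian surrogate of this measure and supported the substitution by an asymptotic argument and simulations. We prove a Bernstein-type inequality for *CCor* itself. It holds for independent Gaussian samples, any number of genes, and any correlation matrix for which the concentrating value is defined. The constants are absolute and the concentrating value has a closed form. The exponent is optimal up to constants over a range of moderate deviations, provided that the concentrating value stays away from ±1 and neither gene is nearly a linear function of the others. We also give a corrected surrogate whose Wasserstein distance from *CCor* tends to zero with the sample size, uniformly in the dimension and the correlation matrix. An example shows that the original surrogate can differ from *CCor* in both its limit and its rate.

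**Keywords:** co-expression; concentration inequality; Gaussian approximation; gene module; Pearson correlation; Stein kernel

## 1. Introduction

Gene modules are usually found by clustering a matrix of similarities estimated from expression data. These data contain many more genes than individuals, so the sampling error of a similarity measure must be understood without restricting the number of genes.

Some measures use only the two genes being compared, as the Pearson correlation does. Others use the whole network. The second group includes the topological overlap measure (Zhang and Horvath, 2005) and *CCor* (Hu and Zhao, 2016), which correlates the two vectors of correlations between the given genes and the $K$ remaining genes. We call these vectors *profiles*.

Theorem 1 of Hu and Zhao (2016) replaces the profiles by a normal vector with the same mean and covariance. It also uses raw sample second moments in place of Pearson correlations. For the resulting surrogate, it bounds the probability of a deviation $\epsilon$ by three terms of the form $2\exp\{-cK\min(\epsilon^2/\mathcal K^2,\epsilon/\mathcal K)\}$, where $\mathcal K$ depends on the model. Neither replacement comes with an error bound, and the classical central limit theorem does not supply one when $K$ exceeds the sample size. To our knowledge, this gap has remained open.

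In this article, we remove both replacements under the same Gaussian sampling model. We obtain a concentration inequality for the statistic computed in practice, a Gaussian approximation with an error bound, and lower bounds under a nondegeneracy condition. Section 2 defines the quantities involved and Section 3 states the results. Section 4 works out three examples, and Section 5 discusses related work and limitations. All proofs are in the Supplementary Materials, which follow the main text.

## 2. Model

In this section, we recall *CCor* and define the parameters that govern its distribution.

### 2.1 CCor

We observe $n\ge3$ independent copies of a $p$-variate normal vector, $p\ge4$. The means and the positive variances are arbitrary, and the correlation matrix $W=(\rho_{kl})$ may be singular. Label the two genes of interest 1 and 2, and put $m=n-1$ and $K=p-2$. Let $r_{kl}$ be the usual sample Pearson correlation. For $a=1,2$, define

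$$\mathbf v_a=(r_{ak})_{k=3}^p,\qquad \boldsymbol\rho_a=(\rho_{ak})_{k=3}^p,\qquad A=I_K-K^{-1}\mathbf 1\mathbf 1^T .$$

Write $\cos(x,y)=\langle x,y\rangle/(|x||y|)$, with value 0 if either vector vanishes. Then

$$CCor=\cos(A\mathbf v_1,A\mathbf v_2).$$

### 2.2 Concentrating value and effective sample size

For $a,b\in\{1,2\}$, let $\Lambda_{ab}$ be the $K\times K$ matrix with entries

$$\begin{aligned}(\Lambda_{ab})_{kl}={}&\rho_{ab}\rho_{kl}+\rho_{al}\rho_{bk}-\rho_{ak}(\rho_{ab}\rho_{al}+\rho_{bk}\rho_{kl})-\rho_{bl}(\rho_{ab}\rho_{bk}+\rho_{al}\rho_{kl})\\&+\tfrac12\rho_{ak}\rho_{bl}(\rho_{ab}^2+\rho_{al}^2+\rho_{bk}^2+\rho_{kl}^2).\end{aligned}\tag{1}$$

This is the classical asymptotic covariance of $\sqrt m\,r_{ak}$ and $\sqrt m\,r_{bl}$ (Pearson and Filon, 1898; see also Elston, 1975). Set

$$T_{ab}=\boldsymbol\rho_a^TA\boldsymbol\rho_b+\frac{\operatorname{tr}(A\Lambda_{ab})}{m},\qquad \theta=\frac{T_{12}}{\sqrt{T_{11}T_{22}}}.\tag{2}$$

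We assume throughout that $T_{11},T_{22}>0$, so that $\theta$ is defined. Let $\mu\in\mathbb R^{2K}$ and $\Gamma\in\mathbb R^{2K\times2K}$ have the blocks below, and define $H$ by

$$\mu_a=\frac{A\boldsymbol\rho_a}{\sqrt{T_{aa}}},\qquad \Gamma_{ab}=\frac{A\Lambda_{ab}A}{m\sqrt{T_{aa}T_{bb}}},\qquad H=\frac12\begin{bmatrix}-\theta I&I\\ I&-\theta I\end{bmatrix}.$$

Put $\nu=\operatorname{tr}\Gamma$, and let $\kappa=\|\Gamma\|$ be the operator norm. Since $|\mu|^2+\nu=2$, the number $\nu/2$ is the share of noise in the profiles. Finally, define

$$\sigma^2=2\operatorname{tr}\{(H\Gamma)^2\}+4\mu^TH\Gamma H\mu,\qquad V=\sigma^2+\frac{\nu}{m},\qquad N=\Big(\kappa+\frac1m\Big)^{-1}.\tag{3}$$

We call $N$ the effective sample size. It satisfies $2/5\le N\le m$. Because $\|H\|\le1$, we have $\sigma^2\le12\kappa$ and $V\le12/N$.

## 3. Theoretical Results

In this section, $c$ and $C$ denote positive absolute constants. The first result is the concentration inequality.

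**THEOREM 1:** *Under the model of Section 2, for every $\epsilon>0$,*

$$P(|CCor-\theta|>\epsilon)\le C\exp\Big\{-c\min\Big(\frac{\epsilon^2}{V},\,N\epsilon\Big)\Big\}.\tag{4}$$

*In particular, this probability is at most $C\exp(-cN\epsilon^2)$.*

Here $\epsilon^2/0=\infty$. The theorem needs no block structure, no eigenvalue condition and no relation between $n$ and $p$. It remains informative when the profiles are pure noise, as long as $N$ is large. By a union bound, with probability at least $1-C/p$, every pair of genes for which $\theta$ is defined satisfies

$$|CCor-\theta|\le C\{\sqrt{V\log p}+(\log p)/N\},$$

each pair with its own $\theta$, $V$ and $N$.

The second result identifies a valid Gaussian surrogate. Let $Z=(Z_1,Z_2)\sim\mathrm{MVN}(0,\Gamma)$, and put

$$CCor^*=\cos(\mu_1+Z_1,\mu_2+Z_2),\qquad \delta(t)=\sqrt{\frac tm\Big(\nu+\frac tN\Big)}.$$

We write $\mathcal W_q$ for the Wasserstein distance of order $q$ between two laws.

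**THEOREM 2:** *Under the model of Section 2, the following hold.*

*(a) For each $2\le t\le cN$, there is a coupling under which $|CCor-CCor^*|\le C\delta(t)$ with probability at least $1-Ce^{-t}$.*

*(b) $\mathcal W_1(CCor,CCor^*)\le C\min\{m^{-1/2}+e^{-cN},\ m^{-1/4}\log m\}$.*

In the range of (a), $\delta(t)\le C\sqrt{t/m}$, so any tail bound for the surrogate transfers to *CCor* at that cost. The second bound in (b) involves neither $p$ nor $W$.

The third result gives lower bounds. They hold for each individual $W$ that meets the assumptions.

**THEOREM 3:** *Let $0<\gamma\le1$. Suppose in addition that each of the standardized genes 1 and 2 has conditional variance at least $\gamma$ given the other $p-1$ genes.*

*(a) For every $x$ with $|x|\le1-\gamma$ and every $0<\epsilon\le\gamma/2$,*

$$P(|CCor-x|>\epsilon)\ge\tfrac1{16}\exp(-144\,m\epsilon^2/\gamma^4).$$

*(b) If also $|\theta|\le1-\gamma$, there are $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that*

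$$P(|CCor-\theta|>\epsilon)\ge\tfrac1{16}\exp(-C_\gamma\epsilon^2/V)$$

*for every $\epsilon>0$ with $\sqrt V\le\epsilon\le c_\gamma VN$.*

Under these conditions, part (a) shows that adding genes cannot make *CCor* concentrate around an interior value at a scale below $n^{-1/2}$. Part (b) shows that, in the stated range, the exponent in (4) is exact up to constants.

## 4. Examples

In this section, we evaluate the bounds for three correlation structures.

**One module.** Let all off-diagonal entries of $W$ equal $\rho\in[0,1)$. Then $\mu=0$, and (1) gives $A\Lambda_{ab}A=d_{ab}A$, where

$$d_{11}=d_{22}=(1-\rho)^2(1+\rho-\rho^2/2),\qquad d_{12}=(1-\rho)^2(\rho-\rho^2/2).$$

Hence

$$\theta=\frac{2\rho-\rho^2}{2+2\rho-\rho^2},\qquad \nu=2,\qquad \kappa=\frac{1+\theta}{K-1},\qquad\sigma^2=\frac{(1-\theta^2)^2}{K-1}.$$

Both $N$ and $1/V$ have order $\min(n,p)$. For fixed $\rho$, Theorems 1 and 3 show that the tail exponent has exact order $\min(n,p)\epsilon^2$ when $\sqrt V\le\epsilon\le c_\rho$.

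The surrogate of Hu and Zhao uses the covariance $(\rho_{ab}\rho_{kl}+\rho_{al}\rho_{bk})/n$. In this example it is distributed as the sample correlation of $K$ independent normal pairs with correlation $\rho$. It therefore concentrates at $\rho$, at scale $K^{-1/2}$, for every $n$. When $\rho=1/2$ and $n,p\to\infty$, that surrogate tends to $1/2$, whereas *CCor* tends to $3/11$. This does not contradict their theorem, but it shows that neither its center nor its rate carries over to *CCor* in general.

The case $\rho=0$ also shows that the term $m^{-1/2}$ in Theorem 2(b) is needed. As $p\to\infty$, $CCor^*$ tends to 0, while Theorem 3(a) gives $E|CCor|\ge cm^{-1/2}$.

**A small module in a large genome.** Let genes 1, 2 and $k$ others have mutual correlation $w\in(0,1)$, where $1\le k\le K/2$. Let each remaining gene be independent of all others. The matrix $\Lambda_{ab}$ then consists of a block $\rho_{ab}I_{K-k}$ and a $k\times k$ block with entries bounded by 1. Thus

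$$T_{ab}=kw^2(1-k/K)+\{K\rho_{ab}+O(k)\}/m,\qquad \kappa\le4/(mw^2).$$

With $x=mkw^2/K$, Theorem 1 gives

$$\Big|CCor-\frac{x+w}{x+1}\Big|\le\epsilon+\frac{Ck}{K}$$

with probability at least $1-C\exp(-cmw^2\epsilon^2)$. Suppose that $w$ is fixed, $k/K\to0$ and $n\to\infty$. Then *CCor* amplifies the within-module similarity to 1 if $k\gg p/n$, and merely reproduces the Pearson correlation $w$ if $k\ll p/n$.

**Two genes with a strong common profile.** Suppose that $\boldsymbol\rho_1=\boldsymbol\rho_2$ and $|A\boldsymbol\rho_1|^2\ge\gamma K$. Then $\nu\le2/(\gamma m)$, and $1-\theta$, $|H\mu|$ and $\sigma$ are all $O(\nu)$. For $t\ge1$, Theorem 1 gives $1-CCor\le Ct/(\gamma m)$ with probability at least $1-Ce^{-t}$. The inequality thus also captures the faster rate $1/n$ for such pairs.

## 5. Discussion

This article gives a concentration inequality for *CCor* that accounts for the normalization of the sample correlations and for their non-normal joint distribution. The first example shows that both effects can be of leading order.

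The closest earlier result is that of Hu and Zhao (2016). We take from them the view of *CCor* as a ratio of three quadratic forms and the idea of a Gaussian surrogate. Correlating the rows of a correlation matrix is also the basic step of CONCOR (Breiger et al., 1975), and Bunea et al. (2020) cluster variables by comparing such rows in the maximum norm.

Two other lines of work are relevant. Chen and Sanz-Alonso (2026) give sharp operator norm bounds for sample cross-covariances. For unnormalized profiles these give an error of order $\sqrt{K/n}$, which controls the angle only when the population profiles are longer than that. Xu et al. (2014) and Fang and Koike (2020) approximate norms of high-dimensional sums in Kolmogorov distance. They allow more general summands than we do, but in the isotropic case their bounds require the dimension to be $o(n)$. Our Lemma 3 uses a Wasserstein distance and has no restriction on the dimension.

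The proof of Lemma 3 builds on Stein kernels for Gaussian functionals (Chatterjee, 2009; Nourdin and Peccati, 2009). It also uses their role as transport velocities (Ledoux et al., 2015), which Fang and Koike (2023) applied to tail probabilities. What we add is a triangular splitting of the kernel that removes the dependence on the dimension and the smallest eigenvalue. The other new ingredient is Lemma 2, which bounds the delta method remainder relative to the size of the *centered* profile, however small that is.

There are several limitations. First, the data are Gaussian and the constants in the upper bounds are not evaluated. Second, the matching lower bound holds only under the conditions and in the range of Theorem 3(b). We do not claim that the term $N\epsilon$ in (4), or the uniform rate $m^{-1/4}\log m$, is optimal. Third, the thresholded measure *mCCor* of Hu and Zhao is not covered.

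## Supplementary Materials

### Appendix A. Preliminaries

We write $x\lesssim y$ for $x\le Cy$. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of the absolute value, Euclidean norm or operator norm of its argument. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product. We often use $P(|U|>e\|U\|_t)\le e^{-t}$, together with four known facts. In them, $\xi$ is a standard normal vector and $q\ge2$.

**(F1)** If $Q=\xi^TB\xi+b^T\xi$ with $B$ symmetric, then $\|Q-EQ\|_q$ is within absolute constant factors of $\sqrt q\,\mathrm{sd}(Q)+q\|B\|$ (Latała, 1999; the linear part is separated by the symmetry $\xi\mapsto-\xi$). The Paley–Zygmund inequality then gives $P\{|Q-EQ|\ge c\sqrt q\,\mathrm{sd}(Q)\}\ge e^{-Cq}$.

**(F2)** For locally Lipschitz $f$, $\|f(\xi)-Ef(\xi)\|_q\lesssim\sqrt q\,\|\nabla f(\xi)\|_q$ (Pisier, 1986).

**(F3)** If $Q\ge0$ is a polynomial in $\xi$ of degree at most two and $EQ=1$, then $P(Q\le x)\lesssim\sqrt x$ (Carbery and Wright, 2001).

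**(F4)** Let $G_u$ be random vectors with finite $q$th moments and weakly continuous laws. If $\frac d{du}Ef(G_u)=E\langle\nabla f(G_u),\psi_u\rangle$ for all smooth compactly supported $f$, then $\mathcal W_q(G_{u_0},G_{u_1})\le\int_{u_0}^{u_1}\|\psi_u\|_q\,du$. This is Theorem 8.3.1 of Ambrosio et al. (2008), applied to the velocity field $E(\psi_u\mid G_u)$.

Let $g_1,\dots,g_j$ be independent standard normal vectors, and put $S=j^{-1}\sum_sg_sg_s^T$. For symmetric matrices $M_1,\dots,M_d$, define

$$Y_k=\langle M_k,S-I\rangle,\qquad \tau_{kl}=\frac2j\operatorname{tr}(M_kM_lS).\tag{5}$$

The matrix $\tau$ is positive semidefinite and $E\tau=\operatorname{Cov}(Y)$. In this appendix and Appendix C, $\Gamma$ denotes $\operatorname{Cov}(Y)$, with trace $\nu$ and norm $\kappa$.

After a rotation, $\Gamma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$. We set $\lambda_k=0$ for $k>d$. If $\lambda_k=0$, then $M_k=0$, so $\tau$ vanishes on the kernel of $\Gamma$. Inverses are taken on the range of $\Gamma$. Put $\Delta=\tau-\Gamma$ and $\Xi=\Gamma^{-1/2}\Delta\Gamma^{-1/2}$, and let $P_r$ project onto the first $r$ coordinates. Monotonicity of the eigenvalues gives

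$$\sum_{i\ge0}2^ir\lambda_{2^ir}\le2\nu\qquad\text{for every integer } r\ge1.\tag{6}$$

**LEMMA 1:** *For $q\ge2$, the following hold.*

*(a) $\|x^T\Delta x\|_q\lesssim(\sqrt{q/j}+q/j)\,x^T\Gamma x$ for every fixed $x$.*

*(b) $\|P_r\Xi P_r\|_q\lesssim\sqrt{(r+q)/j}+(r+q)/j$.*

*(c) $\|(I-P_r)\tau(I-P_r)\|_q\lesssim(1+q/r)\,\nu/j$ for $r\ge j$.*

*(d) $\|Y\|_q\lesssim\sqrt{(1+q/j)(\nu+q\kappa)}$.*

*Proof.* (a) Let $M=\sum x_kM_k$. Then $x^T\Delta x=(2/j)\langle M^2,S-I\rangle$, and $(2/j)\|M^2\|_F\le(2/j)\|M\|_F^2=x^T\Gamma x$. Apply (F1).

(b) The norm is at most twice the maximum of $|x^T\Xi x|$ over a $1/4$-net of at most $9^r$ unit vectors. Apply (a) with moment $q+r$.

(c) The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. By (b), the block with indices in $(2^ir,2^{i+1}r]$ has $L^q$ norm at most $C\lambda_{2^ir}(2^ir+q)/j$. Sum over $i$ using (6).

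(d) Taking $r=j+\lceil q\rceil$ in (b) and (c) gives $\|\tau\|_q\lesssim\kappa(1+q/j)+\nu/j$. As a function of $(g_s)$, $x^TY$ has squared gradient $2x^T\tau x$. So $|Y|$ has squared gradient at most $2\|\tau\|$ almost everywhere. Use (F2) and $E|Y|\le\sqrt\nu$. ∎

### Appendix B. Linearization of a centered profile

By rescaling and a Helmert transformation, we may take the $r_{kl}$ to be the cosines between the vectors $\mathbf Gw_k\in\mathbb R^m$. Here $\mathbf G$ has independent standard normal rows $g_1,\dots,g_m$, and the unit vectors $w_k$ satisfy $\langle w_k,w_l\rangle=\rho_{kl}$. With $S=\mathbf G^T\mathbf G/m$, define

$$M_{ak}=\tfrac12(w_aw_k^T+w_kw_a^T)-\tfrac12\rho_{ak}(w_aw_a^T+w_kw_k^T),\qquad L_{ak}=\langle M_{ak},S\rangle .$$

These matrices have trace zero. Expanding $2\langle M_{ak},M_{bl}\rangle$ gives (1), so $\operatorname{Cov}(L_a,L_b)=\Lambda_{ab}/m$.

**LEMMA 2:** *Let $\mathbf e_a=A(\mathbf v_a-\boldsymbol\rho_a-L_a)/\sqrt{T_{aa}}$, and let $m$ exceed a suitable absolute constant. Then $\|\mathbf e_a\|_2\lesssim m^{-1/2}$. Moreover, for $2\le t\le cm$, we have $|\mathbf e_a|\lesssim\delta(t)$ with probability at least $1-Ce^{-t}$.*

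*Proof.* We drop the index $a$, writing $w=w_a$, $\rho_k=\rho_{ak}$ and $D=\sqrt{T_{aa}}$. Note that $|A\boldsymbol\rho|\le D$. We repeatedly use

$$|Ax|^2=\frac1{2K}\sum_{k,l}(x_k-x_l)^2.\tag{7}$$

In particular, $|A\phi(\boldsymbol\rho)|\lesssim D$ for any fixed Lipschitz function $\phi$ applied coordinatewise.

*Step 1: Coordinates.* Write $w_k=\rho_kw+z_k$ and $z_k=s_ke_k$, where $s_k=(1-\rho_k^2)^{1/2}$ and $e_k\perp w$ is a unit vector. Set

$$R=\frac{|\mathbf Gw|}{\sqrt m},\qquad \zeta_k=\frac{\langle \mathbf Gw,\mathbf Ge_k\rangle}{mR},\qquad \chi_k=\frac{|\mathbf Ge_k|^2}m-\zeta_k^2 .$$

Condition on $\mathbf Gw$ and rotate $\mathbb R^m$. This shows that $\zeta_k=\langle g,e_k\rangle/\sqrt m$ and $m\chi_k=(m-1)e_k^TS'e_k$, simultaneously for all $k$. Here $g$ is standard normal on $w^\perp$, and $S'$ is the second moment matrix of $m-1$ independent such vectors. Define

$$b_k=s_k^2z_k,\qquad B_k=\rho_kz_kz_k^T,$$

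$$\beta_k=s_k^3\zeta_k=\frac{\langle g,b_k\rangle}{\sqrt m},\qquad h_k=s_k^2\Big(\chi_k-\frac{m-1}m\Big)=\frac{m-1}m\langle z_kz_k^T,S'-I\rangle .$$

*Step 2: The sizes of $A\beta$ and $Ah$.* Let $\|\cdot\|_*$ be either the trace norm or the operator norm. For a family $f=(f_k)$ in a Euclidean space, put

$$[f]=\big\|A(\langle f_k,f_l\rangle)_{k,l}A\big\|_*^{1/2}.$$

This is a seminorm that vanishes on constant families, and

$$[f\otimes f']\le[f]\max_k|f'_k|+[f']\max_k|f_k|.\tag{8}$$

To see this, let bars denote averages over $k$ and write

$$f_k\otimes f_k'-\bar f\otimes\bar f'=(f_k-\bar f)\otimes f'_k+\bar f\otimes(f'_k-\bar f').$$

Then apply Schur's inequality $\|P\circ P'\|_*\le\|P\|_*\max_kP'_{kk}$ for positive semidefinite $P,P'$.

The definition of $\Gamma$ gives $[M]^2\le mD^2\|\Gamma\|_*$. The three terms in

$$M_k=\tfrac12\rho_ks_k^2\,ww^T+\tfrac12(wb_k^T+b_kw^T)-\tfrac12B_k\tag{9}$$

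lie in fixed orthogonal subspaces. Hence $[b]^2+[B]^2\lesssim mD^2\|\Gamma\|_*$. Since $\rho_k^2(2-\rho_k^2)+s_k^4=1$, we have the identity

$$z_kz_k^T=\rho_k(2-\rho_k^2)B_k+b_kb_k^T .$$

So (8) gives $[zz^T]^2\lesssim D^2(m\|\Gamma\|_*+1)$. The covariance matrices of $A\beta$ and $Ah$ therefore have trace $\lesssim D^2(\nu+1/m)$ and norm $\lesssim D^2/N$. By (F2) and Lemma 1(d),

$$\|A\beta\|_t+\|Ah\|_t\lesssim D\sqrt{\nu+t/N}\qquad(2\le t\le m).\tag{10}$$

*Step 3: Differences of remainders.* We have $r_{ak}=F(\rho_k,R,\zeta_k,\chi_k)$, where

$$F=y\,\Phi^{-1/2},\qquad y=\rho R+s\zeta,\qquad \Phi=y^2+s^2\chi,\qquad s=\sqrt{1-\rho^2}.$$

Let $\ell=\rho s^2(R^2-\chi)/2+s^3\zeta$ and $\mathcal E=F-\rho-\ell$. Differentiation gives

$$\partial_\rho\mathcal E=R\chi\Phi^{-3/2}-1-\tfrac12(1-3\rho^2)(R^2-\chi)+3\rho s\zeta,$$

$$\partial_\zeta\mathcal E=s^3(\chi\Phi^{-3/2}-1),\qquad \partial_\chi\mathcal E=-\tfrac12s^2(y\Phi^{-3/2}-\rho).$$

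At $(R,\zeta,\chi)=(1,0,1)$, the two parentheses in the second line vanish. The function $\partial_\rho\mathcal E$ vanishes there together with its gradient in $(R,\zeta,\chi)$. Also, $\Phi$ is a quadratic form in the unit vector $(\rho,s)$. Bounding its smallest eigenvalue by the determinant over the trace gives

$$\Phi\ge R^2\chi/(R^2+\zeta^2+\chi).$$

For a pair $k,l$, put

$$\eta=\tfrac1m+|R-1|+|\zeta_k|+|\zeta_l|+|\chi_k-1|+|\chi_l-1|,\qquad \Omega=1+\eta+R^{-1}+\chi_k^{-1}+\chi_l^{-1}.$$

Let $U=\Omega^{C}\eta$, with a sufficiently large absolute exponent. Consider the convex hull of $(1,0,1)$, $(R,\zeta_k,\chi_k)$ and $(R,\zeta_l,\chi_l)$. On this set, Taylor's theorem gives, uniformly in $\rho\in[-1,1]$,

$$|\partial_\rho\mathcal E|\lesssim U^2,\qquad|\partial_\zeta\mathcal E|\lesssim s^3U,\qquad|\partial_\chi\mathcal E|\lesssim s^2U.$$

Move first from $\rho_l$ to $\rho_k$, and then from $(\zeta_l,\chi_l)$ to $(\zeta_k,\chi_k)$. Since $s^2$ and $s^3$ are Lipschitz in $\rho$,

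$$s_k^3|\zeta_k-\zeta_l|+s_k^2|\chi_k-\chi_l|\lesssim|\beta_k-\beta_l|+|h_k-h_l|+\eta|\rho_k-\rho_l|.$$

Writing $\mathcal E_k$ for the value of $\mathcal E$ at gene $k$, we conclude that

$$|\mathcal E_k-\mathcal E_l|\lesssim U^2|\rho_k-\rho_l|+U(|\beta_k-\beta_l|+|h_k-h_l|).\tag{11}$$

*Step 4: Summation over pairs.* We have $\|\eta\|_{16}\lesssim m^{-1/2}$. Any fixed moment of $\Omega$ is bounded once $m$ is large enough, by the formula for negative chi-square moments. Thus $\|U\|_8\lesssim m^{-1/2}$. Hölder's inequality and (F1) turn (11) into

$$\|\mathcal E_k-\mathcal E_l\|_4^2\lesssim\frac{(\rho_k-\rho_l)^2}{m^2}+\frac{E(\beta_k-\beta_l)^2+E(h_k-h_l)^2}m .$$

By (7) and (10),

$$\frac1{2K}\sum_{k,l}\|\mathcal E_k-\mathcal E_l\|_4^2\lesssim D^2\delta(2)^2.\tag{12}$$

In particular, $\|A\mathcal E\|_2\lesssim D\delta(2)$.

Call a pair *bad* if $\eta>C'\sqrt{t/m}$. For large $C'$, each pair is bad with probability at most $Ce^{-2t}$. By the Cauchy–Schwarz inequality and (12), the bad pairs contribute at most $Ce^{-t}D^2\delta(2)^2$ in expectation to the sum (7) for $|A\mathcal E|^2$. By Markov's inequality, they contribute at most $CD^2\delta(2)^2$ with probability at least $1-e^{-t}$.

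If $t\le cm$ with $c$ small, every other pair has $\eta\le1/2$, and hence $U\lesssim\sqrt{t/m}$. By (11), these pairs contribute at most a constant times

$$(t/m)^2D^2+(t/m)(|A\beta|^2+|Ah|^2).$$

Now use (10) and $t/m\le\delta(t)$. This gives $|A\mathcal E|\lesssim D\delta(t)$ with probability at least $1-Ce^{-t}$.

*Step 5: From $\ell$ to $L$.* By (9),

$$\ell_k-L_k=(1-R)\beta_k+\frac{g^TB_kg}{2m}.$$

After applying $A$, the first term is $\lesssim D\delta(t)$ with probability at least $1-Ce^{-t}$, by (10). Its $L^2$ norm is $\lesssim D\delta(2)$.

The second term has mean $\rho_ks_k^2/(2m)$, which contributes at most $CD/m$. For its centered part, Step 2 and Lemma 1(d) with $j=1$ bound the $L^t$ norm by

$$Cm^{-1}\sqrt{t\,mD^2(\nu+t\kappa)}\lesssim D\delta(t).$$

Since $D\mathbf e_a=A\mathcal E+A(\ell-L)$ and $\delta(2)\lesssim m^{-1/2}$, both claims follow. ∎

### Appendix C. Gaussian approximation of three quadratic forms

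**LEMMA 3:** *Let $Y$ be as in (5) with $j=m$, let $Z\sim\mathrm{MVN}(0,\Gamma)$, and suppose that $|\mu|^2+\nu\le2$. Let $\mathcal G(x)=(x^TJ_ix)_{i=1}^3$, where the $J_i$ are symmetric and $\|J_i\|\le1$. Then, for $2\le q\le m$,*

$$\mathcal W_q\{\mathcal G(\mu+Y),\mathcal G(\mu+Z)\}\lesssim(1+q\kappa)\sqrt{\frac{q(\nu+q\kappa)}m}.$$

*Proof.* We may assume that $\Gamma$ is diagonal and nonzero. Put $\alpha=\sqrt{(\nu+q\kappa)/m}$ and $\omega=\sqrt{1+q\kappa}$.

*Step 1: Splitting $\Delta$.* Let $r_0=0$, $r_1=\lceil q\rceil$ and $r_{l+1}=\min(2r_l,m)$, stopping when $m$ is reached. Put $\Pi_l=P_{r_l}-P_{r_{l-1}}$ and $\Pi=I-P_m$. Define

$$\Delta_0=\Pi\Delta\Pi,\qquad B=\Big\{\sum_l\Pi_l\Delta\big(P_{r_{l-1}}+\tfrac12\Pi_l\big)+\Pi\Delta P_m\Big\}\Gamma^{-1/2}.$$

Then

$$\Delta=\Delta_0+B\Gamma^{1/2}+\Gamma^{1/2}B^T.\tag{13}$$

We have $\|\Pi_lB\|^2\le\lambda_{r_{l-1}+1}\|P_{r_l}\Xi P_{r_l}\|^2$. Since $\Pi\Delta P_m=\Pi\tau P_m$ and $\tau$ is positive semidefinite, we also have

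$$\|\Pi B\|^2\le\|\Pi\tau\Pi\|\,(1+\|P_m\Xi P_m\|).$$

The sum of these squared norms bounds $\|B\|^2$. Lemma 1(b) and (c), together with (6) and $\lambda_{m+1}\le\nu/m$, give

$$\|B\|_{4q}^2\lesssim\frac1m\Big(\sum_lr_l\lambda_{r_{l-1}+1}+\nu\Big)\lesssim\alpha^2,\qquad\|\Delta_0\|_{4q}\lesssim\frac\nu m\le\alpha^2.\tag{14}$$

Let $J$ be a fixed symmetric matrix with $\|J\|\le1$. Apply Lemma 1(a) to the eigenvectors of $J$, and then to those of $\Pi J\Pi$. This gives

$$\|\langle J,\Delta\rangle\|_q+\|\langle J,\Delta_0\rangle\|_q\lesssim\nu\sqrt{q/m}\lesssim\alpha\sqrt q.\tag{15}$$

*Step 2: Interpolation.* Let $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^3$ be standard normal, independent of each other and of $(g_s)$. Take $Z=\Gamma^{1/2}\xi$. For $0\le u\le\pi/2$, put

$$x_u=\mu+Y\cos u+Z\sin u,\qquad G_u=\mathcal G(x_u)+\alpha\xi'.$$

For a test function $f$, let $\varphi(x)=f(\mathcal G(x)+\alpha\xi')$. Gaussian integration by parts in $(g_s)$ gives $E\{Y_k\phi(Y)\}=E\sum_l\tau_{kl}\partial_l\phi(Y)$ for smooth $\phi$ with polynomially bounded derivatives. Together with the corresponding identity for $Z$, this yields

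$$\frac d{du}Ef(G_u)=-\sin u\cos u\;E\langle\Delta,\nabla^2\varphi(x_u)\rangle .$$

Insert (13). Integration by parts in $\xi$ gives

$$\sin u\;E\langle B\Gamma^{1/2},\nabla^2\varphi(x_u)\rangle=E\langle B\xi,\nabla\varphi(x_u)\rangle .$$

With subscripts on $f$ denoting partial derivatives,

$$\nabla\varphi=2\sum_if_iJ_ix,\qquad \nabla^2\varphi=2\sum_if_iJ_i+4\sum_{i,i'}f_{ii'}J_ixx^TJ_{i'}.$$

In the term containing $\Delta_0$, integration by parts in $\xi'$ replaces $f_{ii'}$ by $f_i\xi'_{i'}/\alpha$. Thus (F4) applies with

$$\psi_{u,i}=-4\cos u\;x_u^TJ_iB\xi-\sin u\cos u\Big\{2\langle J_i,\Delta_0\rangle+\frac4\alpha\sum_{i'}\xi'_{i'}\,x_u^TJ_i\Delta_0J_{i'}x_u\Big\}.$$

*Step 3: Bounding the velocity.* Lemma 1(d) and (F2) show that $|\mu|$, $\|Y\|_{4q}$ and $\|Z\|_{4q}$ are all $\lesssim\omega$. Write

$$x_u^TJ_iB\xi=(\mu+Y\cos u)^TJ_iB\xi+\sin u\;\xi^T\Gamma^{1/2}J_iB\xi ,$$

and condition on $(g_s)$. The first term is conditionally normal, so its $L^q$ norm is $\lesssim\sqrt q\,\omega\alpha$ by (14).

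Since $J_i$ is symmetric, (13) shows that the quadratic form in the second term has conditional mean $\frac12\langle J_i,\Delta-\Delta_0\rangle$. This is controlled by (15). By (F1) and (14), the centered part has $L^q$ norm $\lesssim(\sqrt{q\nu}+q\sqrt\kappa)\alpha\lesssim\sqrt q\,\omega\alpha$.

The term $\langle J_i,\Delta_0\rangle$ is also controlled by (15). The last term of $\psi_{u,i}$ has $L^q$ norm at most

$$C\alpha^{-1}\sqrt q\,\|x_u\|_{4q}^2\|\Delta_0\|_{2q}\lesssim\sqrt q\,\omega^2\alpha .$$

Therefore $\mathcal W_q(G_0,G_{\pi/2})\lesssim\sqrt q\,\omega^2\alpha$. Removing $\alpha\xi'$ at the two ends costs at most $C\alpha\sqrt q$. ∎

### Appendix D. Proofs of Theorems 1 and 2

For $x=(x_1,x_2)\in\mathbb R^{2K}$, take $\mathcal G(x)=(|x_1|^2,|x_2|^2,\langle x_1,x_2\rangle)$. Let $y$ and $Y$ have blocks $A\mathbf v_a/\sqrt{T_{aa}}$ and $AL_a/\sqrt{T_{aa}}$. Then $y=\mu+Y+\mathbf e$, and $Y$ has the form (5) with the covariance $\Gamma$ of Section 2.2. Moreover,

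$$|\mathcal G(y)-\mathcal G(\mu+Y)|\lesssim|\mathbf e|(|\mu+Y|+|\mathbf e|).$$

Put $G=(G_1,G_2,G_3)=\mathcal G(\mu+Z)$. Any coupling of $\mathcal G(\mu+Y)$ with $G$ extends to a coupling of the data with $Z$, by sampling from conditional distributions. For $2\le t\le cm$, Lemmas 1(d), 2 and 3, with $q=t$, therefore give a coupling under which

$$|\mathcal G(y)-G|\lesssim(1+t/N)\,\delta(t)\quad\text{with probability at least }1-Ce^{-t}.\tag{16}$$

We take $c$ small enough that $2\le cm$ forces the lower bound on $m$ in Lemma 2.

We also have the deterministic inequality

$$|CCor-CCor^*|\lesssim\min\Big\{1,\frac{|\mathcal G(y)-G|}{\min(G_1,G_2)}\Big\}.\tag{17}$$

If the ratio exceeds $1/2$, this is trivial. Otherwise, differentiate $G_3/\sqrt{G_1G_2}$ along the segment joining the two triples. Every point of the segment represents a positive semidefinite $2\times2$ matrix, so the gradient there is $\lesssim1/\min(G_1,G_2)$.

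Finally, $EG=(1,1,\theta)$. Each coordinate of $G$ has variance $\lesssim\kappa$ and a quadratic part of norm at most $\kappa$. For $2\le t\le cN$, (F1) gives

$$|G-(1,1,\theta)|\lesssim\sqrt{t/N}\quad\text{and}\quad G_1,G_2\in[1/2,2]\tag{18}$$

with probability at least $1-Ce^{-t}$.

*Proof of Theorem 2.* Part (a) follows from (16), (17) and (18).

In part (b), we may assume that $m$ is large. The $L^2$ bound of Lemma 2, and Lemma 3 with $q=2$, give a coupling with $E|\mathcal G(y)-G|\lesssim m^{-1/2}$. By (18), $P\{\min(G_1,G_2)<1/2\}\lesssim e^{-cN}$. The first bound now follows from (17).

For the second bound, take $t=\log m$ in (16). Then $|\mathcal G(y)-G|\le d_m:=Cm^{-1/2}\log^2m$ outside an event of probability $C/m$. By (F3),

$$E\min(1,d_m/G_a)\le\int_0^1P(G_a\le d_m/u)\,du\lesssim\sqrt{d_m}\qquad(a=1,2).$$

Inequality (17) completes the proof. ∎

*Proof of Theorem 1.* Let

$$Q=G_3-\theta(G_1+G_2)/2=(\mu+Z)^TH(\mu+Z).$$

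It has mean zero and variance $\sigma^2$, and

$$CCor^*-\theta=\frac{Q+\frac\theta2(\sqrt{G_1}-\sqrt{G_2})^2}{\sqrt{G_1G_2}} .$$

Since $N\le m$, we have $\delta(t)\le\sqrt{\nu t/m}+t/N$. For $2\le t\le cN$, Theorem 2(a) and (18) give

$$\tfrac12|Q|-C\Big(\sqrt{\frac{\nu t}m}+\frac tN\Big)\le|CCor-\theta|\le2|Q|+C\Big(\sqrt{\frac{\nu t}m}+\frac tN\Big)\tag{19}$$

with probability at least $1-Ce^{-t}$. By (F1), $|Q|\lesssim\sigma\sqrt t+\kappa t$ with probability at least $1-e^{-t}$. Hence $|CCor-\theta|\lesssim\sqrt{Vt}+t/N$ with probability at least $1-Ce^{-t}$.

Only $\epsilon\le2$ needs to be considered. Take $t=c'\min(\epsilon^2/V,N\epsilon)$ with $c'$ small, so that $t\le cN$. If $t\ge2$, the preceding bound gives (4). If $t<2$, then (4) holds by enlarging $C$. The last assertion follows from $V\le12/N$. ∎

### Appendix E. Proof of Theorem 3

(a) We use a change of measure. Let $X_k=\mathbf Gw_k$, and let $\mathbf U$ have columns $X_k/|X_k|$ for $k\ge3$. Then $CCor=\cos(f_1,f_2)$, where $f_a=A\mathbf U^TX_a$.

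Since $T_{11}>0$, the vectors $w_k$ with $k\ge3$ are not all equal, so $A\mathbf U^T\ne0$ almost surely. Each of $X_1,X_2$ has a density given the other columns. Hence $f_1,f_2\ne0$ almost surely.

Let $\mathcal A=\{|CCor-x|>\epsilon\}$. We may assume that $P(\mathcal A)<1/2$. After exchanging the two genes if necessary, the event $\mathcal B=\mathcal A^c\cap\{|f_1|\ge|f_2|\}$ has probability at least $1/4$.

Replace $X_2$ by $X_2+hX_1$, where $h=3\epsilon(2/\gamma)^{3/2}$, and let $P'$ be the law of the modified data. This replaces $f_2$ by $f_2+hf_1$. On $\mathcal B$, the cotangent of the angle between the two vectors increases by at least $h|f_1|/|f_2|\ge h$.

As a function of the cosine $z$, the cotangent has derivative $(1-z^2)^{-3/2}$. It therefore varies by at most $2\epsilon(2/\gamma)^{3/2}<h$ over $[x-\epsilon,x+\epsilon]$. So the modification maps $\mathcal B$ into $\mathcal A$, and $P'(\mathcal A)\ge1/4$.

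Given the other columns, $X_2$ is normal with covariance at least $\gamma I_m$, and the modification shifts its mean by $hX_1$. Thus $\mathrm{KL}(P'\|P)\le mh^2/(2\gamma)$. The data processing inequality gives

$$\mathrm{KL}(P'\|P)\ge P'(\mathcal A)\log\{1/P(\mathcal A)\}-\log2 .$$

It follows that $P(\mathcal A)\ge\frac1{16}\exp(-2mh^2/\gamma)$, which is the claim.

(b) Since $VN\le12$, taking $c_\gamma$ small ensures that $\epsilon\le\gamma/2$. Let $C_0\ge2$ be an absolute constant chosen below. If $\sigma^2\le C_0/m$, then $m\le(C_0+2)/V$, and part (a) with $x=\theta$ gives the result.

Otherwise $C_0/m<V\le2\sigma^2$. Put $q=C_1\epsilon^2/V$, where $C_1\ge2$ is a large absolute constant. Then $q\ge2$, and (F1) gives $P(|Q|\ge8\epsilon)\ge e^{-C_2q}$.

Take $t=C_3q$, with $C_3$ so large that the failure probability in (19) is at most $\frac12e^{-C_2q}$. We have

$$\sqrt{\nu t/m}\le\epsilon\sqrt{2C_1C_3/C_0},\qquad t/N\le C_1C_3c_\gamma\epsilon .$$

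Choose $C_0$ large and then $c_\gamma$ small. This ensures that $t\le cN$ and that the error term in (19) is at most $2\epsilon$. Consequently $|CCor-\theta|\ge2\epsilon$ with probability at least $\frac12e^{-C_2q}$. ∎
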